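# Exact Planning with Sensing Actions at the Cost of the 0-Approximation: A Dichotomy for Token-Conserving Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 0-approximation of Tu, Son and Baral lowers the search for polynomial-size conditional plans from $\Sigma_2^P$ to NP, but it misses plans. We determine when NP can be had without loss, for domains that extend STRIPS with sensing, free choice of a fluent's value, and a fixed finite set of possibly nondeterministic *gates* that conserve the number of true fluents. If every gate satisfies the matroid exchange axiom, then under the possible world semantics plans can be verified in polynomial time and the existence of a short plan is NP-complete. Otherwise these problems are coNP-complete and $\Sigma_2^P$-complete, unrestricted plan existence is 2EXPTIME-complete, and exact belief tracking needs exponential memory. Suppose further that the gates' matroids are representable over the rationals, which is automatic for exchange gates on at most three fluents. We then give a deterministic exact belief tracker whose memory and time per step are polynomial in the number of fluents and independent of the history. Finally, we exhibit domains on the tractable side for which the 0-approximation can be made exact only by action theories of size $2^{n^{\Omega(1)}}$.

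## 1 Introduction

An agent with incomplete information has to reason about a set of possible states, its *belief*. This is expensive in two ways. Deciding whether a polynomial-size plan exists is $\Sigma_2^P$-complete (Baral et al. 2000), and a belief may take exponentially many bits to store. Tu, Son and Baral (2007) avoid both costs by keeping only a set of known literals. Their 0-approximation handles sensing actions and static causal laws, and it puts planning in NP, where an answer set solver can be used. It is sound but incomplete, because it cannot reason by cases. This raises the question of when both savings are available with no loss at all.

Earlier answers are of three kinds. Some give conditions under which the approximation itself is complete (Son and Tu 2006). Some take time exponential in a width, which counts the uncertain fluents that interact (Palacios and Geffner 2009; Bonet and Geffner 2013). Others identify formulas that stay small under updates, as for STRIPS actions (Amir and Russell 2003) and connected row-convex constraints (Kumar and Russell 2006). One can also store a circuit that grows with the history (Shahaf and Amir 2007). None of these methods gives tractable exact reasoning in the following situation.

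**Example 1.** A warehouse has bays that each hold at most one cart. A robot can nudge bay $u$ toward bay $v$. If $u$ holds a cart and $v$ is free, the cart may or may not roll over. Otherwise nothing happens. The robot can also inspect a bay.

Suppose the only cart is in $u$. The robot nudges $u$ toward $v$, then $v$ toward $w$, and finds $u$ and $w$ empty. It should conclude that the cart is in $v$. For one cart, a static law supplies this conclusion. Many carts block one another, and the inferences needed then include Hall's marriage theorem.

We will see that exact reasoning here takes polynomial time and memory. If the nudge is made *reliable*, so that the cart rolls whenever it can, exact reasoning becomes as hard as in arbitrary domains. □

In this paper we classify all finite sets of effects that move indistinguishable tokens. The boundary between NP and $\Sigma_2^P$ is the exchange axiom for matroid bases (Theorem 1). If the matroids are rational, a history of any length can be compressed, deterministically and without loss, to polynomial size (Theorem 2). No small action theory achieves this through the 0-approximation, even for Example 1 (Theorem 3).

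The proofs build on several known ideas.

- Relations with the exchange property are Schrijver's (1979) linking systems. Flows through them were studied by Goemans et al. (2012). Yu and LaValle (2012) used ordinary flows to bound the numbers of hidden targets.
- Feder (2001) showed, for constraint satisfaction, that failure of exchange allows a variable to be copied. We must obtain copying from actions, which run only forward in time.
- Our compression follows the randomized cut-covering method of Kratsch and Wahlström (2020), extended from graphs to networks of matroids.
- We replace its random numbers by explicit blocks, analyzed with a Wronskian. This device comes from Guruswami and Kopparty (2016) and from its use for bipartite matching by Chatterjee et al. (2026). We claim no novelty for it, or for its consequences for ordinary graphs.

Section 2 defines the language, and Section 3 presents the representation of beliefs. Section 4 states the classification. Section 5 compares it with earlier methods, and Section 6 concludes. The proofs are in Appendices A and B.

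## 2 An Action Language with Sensing Actions and Token-Conserving Effects

### 2.1 Syntax

A *state* is the set of fluents that are true. We picture a true fluent as a cell holding a token.

**Definition 1 (Gate).** A *gate* of arity $r$ is a relation $R\subseteq\{0,1\}^r\times\{0,1\}^r$ in which every input $x$ has at least one output $y$, and every output of $x$ has as many ones as $x$. A *wiring* is a gate that applies a fixed permutation to the coordinates.

The nudge of Example 1 is the gate *drift*. It leaves $00$, $01$ and $11$ unchanged and takes $10$ to either $10$ or $01$. The reliable nudge, *push*, always takes $10$ to $01$.

Fix a finite set $\Gamma$ of gates. A *step* is one of the following:

1. an *assignment* $f:=0$ or $f:=1$;
2. a *choice* $f:=\,?$, which gives $f$ either value;
3. the application of a gate of $\Gamma$ to a tuple of distinct fluents;
4. a *test* of a literal, which discards the states in which that literal is false.

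Other fluents keep their values. A step maps a belief to its image.

**Definition 2 (Instance).** A *$\Gamma$-instance* consists of fluents, actions, an initial list of steps, and a goal. The goal is a set of literals, and so is the precondition of each action. A non-sensing action has a *body*, which is a list of steps. A sensing action reveals one fluent. The initial belief results from applying the initial list to the all-false state.

An instance is *plain* if its initial belief is given by a set of literals, and each body consists of assignments and at most one choice or gate, acting on other fluents. Our algorithms apply to all instances. Our hardness results hold already for plain ones.

### 2.2 Conditional Plans and Their Semantics

A plan is $[\,]$, or $[a;p]$ for a non-sensing action $a$, or $[a;\mathbf{cases}(f\to p_1,\neg f\to p_0)]$ for an action $a$ that senses $f$. Its size is the number of action occurrences in it. A literal is *known* in a belief if it holds in every state of that belief.

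**Definition 3 (Solution).** Every plan succeeds from the empty belief. From a nonempty belief $\beta$:

1. $[\,]$ succeeds if the goal is known;
2. $[a;p]$ succeeds if the precondition of $a$ is known and $p$ succeeds from the image of $\beta$ under the body of $a$;
3. a sensing plan succeeds if the precondition is known and $p_1,p_0$ succeed from the results of testing $f,\neg f$, respectively.

A *solution* is a plan that succeeds from the initial belief.

We study three problems. VERIFY asks whether a given plan is a solution. SHORT PLAN asks whether some solution has size at most a bound given in unary. PLAN asks whether any solution exists.

A *filter* for $n$ fluents is a deterministic algorithm that reads steps one at a time, with observations presented as tests. After each step it reports, from its memory alone, whether the belief is empty. It therefore also decides knowledge: a literal is known exactly when testing its complement would empty the belief.

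### 2.3 Relation to Static Causal Laws

The language $\mathcal A^c_K$ of Tu et al. has static laws $\mathbf{if}(l,\varphi)$, saying that the literals $\varphi$ cause $l$. Following McCain and Turner (1995), $s'$ is a successor of $s$ when $s'=Cl(E\cup(s\cap s'))$. Here states are read as sets of literals, $E$ is the set of direct effects, and $Cl$ is closure under the static laws.

**Remark 1.** Every plain instance can be written in $\mathcal A^c_K$ with a constant number of extra fluents. Add a fluent $c$ that every non-sensing action flips. For each literal $b\in\{c,\neg c\}$, add fluents $d_{b,1},\dots,d_{b,q}$ and the laws
$$\mathbf{if}(\neg d_{b,i},\{\neg b\}),\qquad \mathbf{if}(\neg d_{b,i},\{d_{b,j}\})\ \ (j\ne i),\qquad \mathbf{if}(d_{b,i},\{b\}\cup\{\neg d_{b,j}:j\neq i\}).$$
Each flip makes one arbitrary $d_{b,i}$ true, like a fresh roll of a hidden die. Conditional effects use the die to select the outcome of the next gate or choice.

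**Example 2.** For $0<k<|\theta|$, let $\mathbf{exactly}(k,\theta)$ abbreviate these laws: any $k$ true fluents of $\theta$ cause the rest to be false, and any $|\theta|-k$ false ones cause the rest to be true. The case $k=1$ is the $\mathbf{oneof}$ construct of Tu et al.

Suppose an action causes $\neg g$, where $g\in\theta$. If $g$ was true, exactly one other fluent of $\theta$ becomes true. Otherwise nothing changes. Larger changes are impossible, because too few literals persist to fire a law. The action is thus the list "apply drift to $(g,h)$ for every other $h\in\theta$, then test $\neg g$". Causing $g$ is symmetric. □

### 2.4 The Exchange Property

Encode a transition $(x,y)$ of a gate $R$ as the set of its *false inputs* and *true outputs*. This set contains $r$ of the $2r$ positions. Let $\mathcal B(R)$ be the family of these sets.

**Definition 4 (Exchange gate).** $R$ is an *exchange gate* if, for all $A,B\in\mathcal B(R)$ and $e\in A\setminus B$, some $f\in B\setminus A$ has $A-e+f\in\mathcal B(R)$. Equivalently, $\mathcal B(R)$ is the family of bases of a matroid. The gate is *rational* if this matroid is representable over $\mathbb Q$.

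**Example 3.** Call the inputs $u,v$ and the outputs $u',v'$. Then $\mathcal B(\text{drift})$ contains every pair except $\{u,u'\}$, so drift is rational. The family $\mathcal B(\text{push})$ also lacks $\{v,u'\}$. Exchange fails for it with $A=\{u',v'\}$, $B=\{u,v\}$ and $e=v'$. Every wiring is an exchange gate. □

## 3 A Network Representation of Beliefs

We first remove the steps that create or destroy tokens.

**Proposition 1.** Every list of steps on $n$ fluents can be simulated on $2n$ fluents, from a single state, using only tests and gates of $\Gamma\cup\{\text{drift}\}$. Each step becomes $O(n)$ steps, and the original belief is the projection of the new one.

**Definition 5 (Network).** A *network* consists of:

- a finite set $V$ of nodes, with a preorder $\preceq$;
- a matroid $M$, given as a direct sum of *pieces*, in which every element $e$ has a location $\operatorname{loc}(e)\in V$;
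- a demand $d:V\to\mathbb N$;
- a distinct *terminal* node $v_f$ for each fluent $f$.

For a state $s$, let $d_s$ be $d$ increased by one at $v_f$ for each $f\in s$. The network *admits* $s$ if there are a base $B$ of $M$ and a map $\alpha:B\to V$ such that $\operatorname{loc}(e)\preceq\alpha(e)$ for all $e\in B$, and each node $v$ receives exactly $d_s(v)$ elements. The network *represents* the set of states that it admits.

Our pieces come from a fixed finite list: the matroids of the gates, a coloop, and a pair of parallel elements.

**Proposition 2.** Suppose all gates are exchange gates. A single state is represented by a network of size $O(n)$. A test or a gate application can be carried out by adding $O(1)$ nodes and pieces. In polynomial time one can find an admitted state, together with $B$ and $\alpha$, or report that there is none.

These networks grow with the history. The next proposition stops the growth.

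**Proposition 3 (Compression).** Suppose all gates are rational. Given a network that represents a nonempty belief on $n$ fluents, one can compute in deterministic polynomial time a network with $O(n^3)$ nodes and pieces that represents the same belief.

*Proofs.* See Appendix A. □

## 4 Properties of Exact Planning

**Theorem 1.** Let $\Gamma$ be a finite set of gates.

1. If every gate of $\Gamma$ is an exchange gate, then VERIFY is in P and SHORT PLAN is NP-complete.
2. Otherwise VERIFY is coNP-complete, SHORT PLAN is $\Sigma_2^P$-complete, PLAN is 2EXPTIME-complete, and every filter for $n$ fluents needs $2^{\Omega(n)}$ bits.

**Theorem 2.** If every gate of the finite set $\Gamma$ is rational, then there is a filter for $n$ fluents that keeps $O(n^6)$ bits between steps and spends time $n^{O(1)}$ on each step. Moreover, PLAN is EXPTIME-complete.

*Proofs.* See Appendix A for Theorem 1(1) and Theorem 2, and Appendix B for Theorem 1(2). □

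Every matroid on at most six elements is representable over $\mathbb Q$. This is immediate if its rank or corank is at most two. The remaining simple matroids are the few configurations of at most six points in a plane (see Oxley 2011), all of which have rational coordinates. For small gates, the two theorems therefore leave no case open.

**Corollary 1.** Let all gates of $\Gamma$ have arity at most three. Then the following table holds.

| | All gates are exchange gates | Some gate is not |
|---|---|---|
| VERIFY | in P | coNP-complete |
| SHORT PLAN | NP-complete | $\Sigma_2^P$-complete |
| PLAN | EXPTIME-complete | 2EXPTIME-complete |
| Filter | polynomial time and memory | $2^{\Omega(n)}$ bits needed |

## 5 Comparison with Earlier Methods

Let $\mathcal W_n$ be the following warehouse. Its fluents are $l_1,\dots,l_n,z,r_1,\dots,r_n$, and initially just the $l_i$ are true. Its actions have no preconditions. They apply drift to some $(l_i,z)$ or $(z,r_j)$, or they sense $z$ or some $l_i$. Put $\phi=z\vee l_1\vee\dots\vee l_n$.

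**Theorem 3.** Let $(\mathcal D,\mathcal I)$ be an $\mathcal A^c_K$ theory that contains the fluents and action names of $\mathcal W_n$, with these actions always executable and sensing the same fluents. It may have any further fluents, and any static and dynamic laws. Suppose that for every plan $p$ over these actions, the 0-approximation entails $\mathbf{knows}\ \phi\ \mathbf{after}\ p$ exactly when $\phi$ holds after every execution of $p$ in $\mathcal W_n$. Then $\mathcal D$ has size $2^{n^{\Omega(1)}}$.

*Proof.* See Appendix B. □

Theorem 2 gives $\mathcal W_n$ a polynomial filter, so its tractability cannot be obtained by adding laws to the approximation. Bounds on width do not give it either, since every fluent of $\mathcal W_n$ is causally relevant to every other. Nor does it come from a tractable constraint language: as a constraint, drift defines every Boolean relation (see the proof of Lemma 7). What keeps it tractable as an action is that it cannot copy a value.

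## 6 Conclusion and Future Work

For every finite set of token-conserving gates, the exchange axiom decides whether the existence of a short plan under the exact semantics is NP-complete or $\Sigma_2^P$-complete. For rational gates, the exact semantics also shares the second advantage of the 0-approximation, a state of polynomial size with polynomial updates.

Two matters remain. First, an exchange gate of arity four or more need not be rational, and we do not know whether a polynomial filter exists in that case. Second, the running time of our compression is a polynomial of high degree, and we have not implemented it. Verifying a plan needs no compression, only matroid intersection.

## Appendix A – Proofs Related to Networks

For $Z\subseteq V$, let $\operatorname{rk}(Z)$ be the rank of the set of elements located in $Z$. We say that an element is *in* $Z$ if its location is. A *down-set* is a set of nodes closed downward under $\preceq$.

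Rado's theorem (1942) states that a family of subsets of a matroid has an independent transversal exactly when every subfamily has a union of rank at least the size of that subfamily. Apply it to $d_s(v)$ copies of $\{e:\operatorname{loc}(e)\preceq v\}$ for each $v$. It shows that $s$ is admitted exactly when
$$d_s(V)=\operatorname{rk}(V)\quad\text{and}\quad d_s(Z)\le \operatorname{rk}(Z)\ \text{ for every down-set }Z. \tag{1}$$

### Proof of Proposition 1

Add a reservoir of $n$ fluents, initially true. There are then always $n$ tokens. For any original fluent $f$, the other original fluents hold at most $n-1$ of them. So the $n+1$ cells formed by $f$ and the reservoir contain at least one token and at least one free cell.

Simulate $f:=\,?$ by a drift from each reservoir cell to $f$, followed by a drift from $f$ to each reservoir cell. From every state this can give $f$ either value, and it changes no other original fluent. An assignment is a choice followed by a test. □

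### Proof of Proposition 2

For a single state, take isolated terminals, zero demand, and a coloop at the terminal of each true fluent.

To test $\neg f$, replace the terminal of $f$ by a new isolated node. To test $f$, also raise the demand of the old terminal by one and put a coloop on the new terminal. In both cases the old terminal stays as an ordinary node.

To apply $R$ to $f_1,\dots,f_r$, add for each $i$ a maximal node $p_i$ with demand one, lying above $v_{f_i}$ and the nodes below it. Give $f_i$ a new isolated terminal with demand zero. Add the piece $\mathcal B(R)$, with its $i$th input element at $p_i$ and its $i$th output element at the new terminal.

Elements of the new piece can be sent only to their own locations. Suppose its chosen base encodes $(x,y)$. Then $y$ must give the new values of the $f_i$. Also, $p_i$ must receive an old element exactly when $x_i=1$, which is equivalent to one more unit of demand at the old terminal. Hence the new network represents the image under $R$.

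To find an admitted state, put $k=\operatorname{rk}(V)-d(V)$. There is none unless $0\le k\le n$. Add a node $p_f$ with demand one above each terminal, and a uniform matroid of rank $n-k$ with one element at each $p_f$. Meeting the resulting demands is a matroid intersection problem, with a transversal matroid as the second matroid. It is solvable in polynomial time (Edmonds 1970). A solution exists exactly when some state is admitted, and the nodes $p_f$ that receive old elements give that state. □

### Proof of Proposition 3

**A normal form.** Find an admitted state $s_0$, with $B$ and $\alpha$. For each $e\in B$, add a piece of two parallel elements, located at $\operatorname{loc}(e)$ and $\alpha(e)$, and raise the demand at $\operatorname{loc}(e)$ by one. On a down-set $Z$, both sides of (1) grow by one if $\operatorname{loc}(e)\in Z$, and neither grows otherwise. So the belief is unchanged.

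Enlarge $B$ by the new elements placed at the nodes $\alpha(e)$. Now $d_{s_0}(v)$ is the number of elements of $B$ located at $v$.

Represent $M$ over $\mathbb Q$ by $[I\mid G]$. The rows of $G$ are indexed by $B$ and its columns by the other elements, and $G$ has one diagonal block for each piece. For a down-set $Z$, put
$$c(Z)=\operatorname{rk}(Z)-|B\cap Z|=\operatorname{rank}G[B\setminus Z,\ Z\setminus B].$$

We attach labels, called *sources* and *sinks*, to nodes. A node may carry several labels. For a set $X$ of sources and a set $Y$ of sinks, define
$$\mu(X,Y)=\min_{Z\text{ a down-set}}\ \big(c(Z)+|X\setminus Z|+|Y\cap Z|\big).$$
The minimized expression is jointly submodular in $(X,Z)$, so $\mu(\cdot,Y)$ is submodular. It is zero on the empty set and grows by zero or one with each source. It is therefore a matroid rank function.

Give every terminal one source and one sink. A *query* is a pair $(X,Y)$ of sets of these terminal labels. For a state $s$, let $X$ be the sources of $s\setminus s_0$ and $Y$ the sinks of $s_0\setminus s$. Then
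$$\operatorname{rk}(Z)-d_s(Z)=c(Z)-|X\cap Z|+|Y\cap Z|.$$
By (1), $s$ is admitted exactly when $\mu(X,Y)=|X|=|Y|$. It thus suffices to preserve $\mu$ on queries.

**Lemma 1.** Let a network in normal form be given, with any set of labels. One can compute an integer $\eta\ge1$, polynomial in their total size, with the following property. For every $D\ge\eta$ one can compute, in time polynomial in that size and $D$, a rational matrix $H$ with one $D\times D$ block for each sink and source, such that
$$D\mu(X,Y)-\eta\ \le\ \operatorname{rank}H[Y,X]\ \le\ D\mu(X,Y)\qquad\text{for all }X,Y.$$

*Proof.* Call the sources and the elements of $B$ *emitters*. Call the sinks and the remaining elements *receivers*. A *channel* is a pair $(o,i)$ of an emitter and a receiver with $\operatorname{loc}(i)\preceq\operatorname{loc}(o)$. Number the emitters and channels by distinct integers $1,\dots,m$. Put $\delta=2m+1$ and $\eta=2m\delta$.

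Let $P$ be the space of polynomials in $\mathbb Q[t]$ of degree less than $D$. For $1\le j\le m$, let $T_j:P\to P$ be multiplication by $t^D$ modulo $(t-j)^D$. This map is invertible.

Each source $o$ is given a value $y_o\in P$. Further polynomials are defined by
$$q_o=T_o^{-1}y_o,\qquad z_e=\varepsilon T_eq_o,\qquad w_i=\sum_{e\text{ into }i}z_e,\qquad y_b=\sum_aG[b,a]\,w_a .$$
Here $o$ ranges over emitters, $e=(o,i)$ over channels, $i$ over receivers, and $b$ over $B$.

The first three equations have the form $w=\varepsilon Cy$. Choose a rational $\varepsilon>0$ of polynomial length with $\varepsilon\|G\|\|C\|<1$, in the maximum row-sum norm. The system then has a unique solution. Let $H$ be the linear map from the source values to the values $w_i$ at the sinks. Gaussian elimination computes it in polynomial time. From now on, sources outside $X$ have value zero.

*Upper bound.* Fix a down-set $Z$ and impose three sets of linear conditions on the source values:

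- the sources in $X\setminus Z$ vanish;
- $\sum_{a\in Z\setminus B}G[b,a]w_a=0$ for every $b\in B\setminus Z$;
- the sinks in $Y\cap Z$ vanish.

Their total rank is at most $D(|X\setminus Z|+c(Z)+|Y\cap Z|)$. A receiver outside $Z$ has channels only from emitters outside $Z$. So under these conditions the values outside $Z$ satisfy a homogeneous contracting system, and they vanish. All sinks of $Y$ then vanish, which proves the upper bound.

*Lower bound.* By passing to a base of $X$ in the matroid $\mu(\cdot,Y)$, we may assume that $\mu(X,Y)=|X|$. Suppose the kernel of $H[Y,X]$ has dimension greater than $\eta$. There are at most $2m$ polynomials $y_o,q_o,z_e$. Hence some nonzero kernel element makes all their degrees less than $D-\delta$.

Let $O$ be the set of emitters with $y_o\ne0$, and let $S$ be the set of channels leaving $O$. Let $Z$ be the down-set generated by the locations of $O$. Let $U_1$ be the span of all the $y_o$ and $z_e$, and $U_2$ the span of all the $q_o$. Write $h_1,h_2$ for their dimensions. Clearly $1\le h_2\le|O|$.

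We claim that $h_1\le|S|$. The space $U_1$ is spanned by the $z_e$ with $e\in S$ and the values of the sources in $X\cap Z$. Receivers outside $Z$ have value zero. The values of the receivers in $Z$ are sums over disjoint nonempty subsets of $S$. Consequently the equations $y_b=0$ for $b\in B\setminus Z$, and $w_i=0$ for $i\in Y\cap Z$, give $c(Z)+|Y\cap Z|$ independent linear relations among these generators. Thus
$$h_1\le |S|+|X\cap Z|-c(Z)-|Y\cap Z|\le|S|,$$
where the last step uses $\mu(X,Y)=|X|$.

The sum $U=U_1+t^DU_2$ is direct, and its dimension is $h=h_1+h_2\le|O|+|S|\le m$. Let $W$ be the Wronskian of a basis of $U$, that is, the determinant of the derivatives of orders $0,\dots,h-1$. In characteristic zero, $W\ne0$. A change of basis multiplies $W$ by a nonzero constant.

A basis adapted to the direct sum shows that $\deg W\le h(D-\delta)+h_2D$, and that $t^{h_2(D-h)}$ divides $W$.

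For $o\in O$, the polynomial $y_o-t^Dq_o$ is a nonzero member of $U$ divisible by $(t-o)^D$. For $e=(o,i)\in S$, the polynomial $z_e-\varepsilon t^Dq_o$ is a nonzero member divisible by $(t-e)^D$. Including such a member in a basis shows that $W$ vanishes to order at least $D-h$ at the corresponding point. There are $|O|+|S|\ge h$ of these points, all distinct and nonzero. Counting zeros gives
$$h_2(D-h)+h(D-h)\le h(D-\delta)+h_2D.$$
This simplifies to $\delta\le h+h_2\le2m$, a contradiction. □

A *link* is a pair $(b,a)$ with $G[b,a]\ne0$. It *crosses* $Z$ if $a$ is in $Z$ and $b$ is not. It is *dead* if $\operatorname{loc}(b)\preceq\operatorname{loc}(a)$, and *live* otherwise. A dead link crosses no down-set. A link is *critical* for a query if it crosses every down-set attaining the minimum in $\mu$. Let the constant $\rho\ge1$ bound the number of links in one piece.

**Lemma 2.** If there are more than $2\rho n^3$ live links, one can find in polynomial time a live link that is critical for no query.

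*Proof.* A minimizer $Z$ for a query has $c(Z)\le n$. Every piece with a link crossing $Z$ contributes at least one to $c(Z)$. So each query has at most $\rho n$ critical links.

For each live link $\lambda=(b,a)$, add a sink $i_\lambda$ at $\operatorname{loc}(a)$ and a source $o_\lambda$ at $\operatorname{loc}(b)$. By the definition of $\mu$, the link is critical for $(X,Y)$ exactly when
$$\mu(X,Y+i_\lambda)=\mu(X+o_\lambda,Y)=\mu(X,Y)+1. \tag{2}$$

Apply Lemma 1 with $D=10n^2\eta$. Let $A_\lambda\subseteq\mathbb Q^{nD}$ be the span of the $D$ rows of $i_\lambda$, restricted to the terminal sources. Let $A'_\lambda\subseteq\mathbb Q^{nD}$ be the span of the $D$ columns of $o_\lambda$, restricted to the terminal sinks. Put $K_\lambda=A_\lambda\otimes A'_\lambda$. These subspaces lie in a space of dimension $n^2D^2$.

Run $\rho n$ rounds. Each round starts with $L=0$ and scans the unmarked live links. Whenever adding $K_\lambda$ to $L$ raises its dimension by at least $D^2/2$, add it and mark $\lambda$. A round marks at most $2n^2$ links, so some live link $\lambda$ is never marked. We show that it is never critical.

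Suppose it is critical for $(X,Y)$. Let $\pi$ restrict a row vector to $X$ and reduce it modulo the row space of $H[Y,X]$. Let $\pi'$ restrict a column vector to $Y$ and reduce it modulo the column space. For every live link $\nu$,
$$\dim\pi(A_\nu)=\operatorname{rank}H[Y+i_\nu,X]-\operatorname{rank}H[Y,X].$$
By Lemma 1, this is at least $D-\eta$ if adding $i_\nu$ raises $\mu$, and at most $\eta$ otherwise. The same holds for $\pi'(A'_\nu)$ and $o_\nu$. Put $\Pi=\pi\otimes\pi'$. By (2), $\dim\Pi(K_\nu)$ is at least $(D-\eta)^2$ if $\nu$ is critical for $(X,Y)$, and at most $D\eta$ if it is not.

If some round marked no link critical for $(X,Y)$, its final space $L$ would give
$$0.81D^2\le\dim\Pi(K_\lambda)\le\dim\Pi(L)+D^2/2\le2n^2D\eta+D^2/2=0.7D^2 .$$
So every round marks such a link. Together with $\lambda$, this gives $\rho n+1$ critical links, a contradiction. □

We now finish the proof of Proposition 3. While Lemma 2 applies, take the link $(b,a)$ that it finds, add $\operatorname{loc}(b)\preceq\operatorname{loc}(a)$ to the preorder, and close transitively. This removes exactly the down-sets that the link crosses. Every query keeps a minimizer, so the belief is unchanged. The link is now dead, and dead links stay dead. After polynomially many repetitions, at most $2\rho n^3$ live links remain.

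Keep the pieces that have a live link. For each $f\in s_0$, also keep one piece with an element of $B$ at $v_f$. Delete every other piece, lowering the demand by one at the location of each of its elements of $B$. Demands stay nonnegative. A deleted piece contributed zero to every $c(Z)$, so both sides of (1) fall equally.

Finally, delete the nonterminal nodes that have no elements. Their demand is zero, so Definition 5 is unaffected. There remain $O(n^3)$ nodes and pieces. □

### Proofs of Theorem 1(1) and Theorem 2

For each node of a plan, Propositions 1 and 2 give a network of polynomial size for the belief at that node. One emptiness check per literal decides whether the required precondition or goal is known. Thus VERIFY is in P, and SHORT PLAN is in NP. It is NP-hard already for classical STRIPS instances (Bylander 1994).

For rational gates, compress after each step, and keep a flag once the belief is empty. The stored network takes $O(n^6)$ bits, most of them for the preorder. This is the required filter.

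The filter has $2^{O(n^6)}$ memory states. Those from which some plan succeeds form a least fixpoint, computable in exponential time. So PLAN is in EXPTIME.

For hardness, simulate an alternating polynomial-space machine that always halts (Chandra et al. 1981). Its configuration is held in known fluents, and its moves are STRIPS actions. Before a universal move, a choice is made on one fluent, which may then be sensed. The two possible moves require its two values. A solution exists exactly when the machine accepts. □

## Appendix B – Proofs Related to the Lower Bounds

A *gadget* is a list of steps with designated input and output fluents. It initializes every other fluent that it uses by an assignment or a choice. It *realizes* the relation between the initial values of its inputs and the final values of its outputs. Gadgets are composed by passing each output to at most one later gadget.

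A *pair source* has no inputs and realizes $\{01,10\}$ on two outputs. A *pair test* has no outputs and realizes $\{01,10\}$ on two inputs.

Two tuples are *opposed* at two coordinates if one reads $01$ there and the other reads $10$. We use the following observation. In a set of at least two tuples of equal weight, take two at minimum distance. They are opposed at some two coordinates. Fixing the coordinates on which they agree excludes all other members of the set.

**Lemma 3.** Let $F$ be a gate that is a function and is not a wiring. Then one of the following holds:

1. two inputs that differ in one coordinate have opposed images;
2. $F$ is not injective, and it realizes the comparator $(u,v)\mapsto(u\vee v,\,u\wedge v)$.

*Proof.* Read tuples as sets. If (1) fails, then $F(x)\subseteq F(x+i)$ always holds, so $F$ is monotone. Write $F(\{i\})=\{\sigma(i)\}$. If $\sigma$ were injective, monotonicity and conservation would give $F(x)=\sigma(x)$, a wiring. So $\sigma(i)=\sigma(j)=a$ for some $i\ne j$, and $F(\{i,j\})=\{a,b\}$ for some $b$. With the other inputs false, outputs $a$ and $b$ are the disjunction and conjunction of inputs $i$ and $j$. □

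**Lemma 4.** Every gate $R$ other than a wiring realizes a pair test.

*Proof.* Suppose some output $y$ has two inputs, and take a closest pair of them. Assign the coordinates on which they agree. Use two opposed coordinates as the inputs of the gadget, and choose the others freely. Apply $R$ and test that the result is $y$.

Otherwise the $2^r$ inputs have disjoint nonempty sets of outputs, so $R$ is a bijection. By Lemma 3 for $R^{-1}$, there are $y,y'$ differing in one coordinate whose preimages are opposed. Use two opposed coordinates as inputs and choose the others freely. Apply $R$ and test the coordinates common to $y$ and $y'$. □

**Lemma 5.** Every gate $R$ other than a wiring realizes a pair source.

*Proof.* If some input has two outputs, assign that input and apply $R$. Isolate a closest pair of its outputs by tests, and return two opposed coordinates.

Otherwise Lemma 3 applies. In case (1), choose the differing input freely, assign the others, apply $R$, and return two opposed outputs.

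In case (2), use comparators to sort two freely chosen triples into $a\le u\le b$ and $a'\le v\le b'$. Apply pair tests to $(a,a')$ and $(b,b')$. The first excludes $u=v=0$, and the second excludes $u=v=1$. Both remaining values of $(u,v)$ occur, using constant triples. □

**Lemma 6.** If $R$ is not an exchange gate, it realizes $x\mapsto(x,x,\neg x)$, with the outputs on any unused fluents.

*Proof.* The gate is not a wiring, so Lemmas 4 and 5 apply. Take $r$ pair sources and pass one member of each through $R$. The other members and the outputs of $R$ then range exactly over the characteristic vectors of $\mathcal B(R)$.

Write $[A,B]$ for the members $C$ of $\mathcal B(R)$ with $A\cap B\subseteq C\subseteq A\cup B$. Choose a violation $(A_0,B,e)$ of exchange with $|A_0\setminus B|$ least. This number is at least two. Any $C\in[A_0,B]$ that lacks $e$ gives a violation $(A_0,C,e)$, so $C=B$ by minimality.

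Among the members $A$ of $[A_0,B]$ with $|A\setminus B|\ge2$, choose one with $|A\setminus B|$ least. It contains $e$. Every other member $C$ of $[A,B]$ has $|C\setminus B|\le1$, and hence $C\setminus B\subseteq\{e\}$. Pick $a\in A\setminus B$ with $a\ne e$. Within $[A,B]$, the only member without $e$ is $B$, and the only member with $a$ is $A$.

Generate two members of $[A,B]$, using tests to fix the coordinates on which $A$ and $B$ agree. Apply a pair test to their two $e$-coordinates, and another to their two $a$-coordinates. One member lacks $e$, so it is $B$ and lacks $a$. The other then has $a$, so it is $A$. Both orders pass the tests.

Two coordinates of $B\setminus A$, read in both members, now give exactly the tuples $(u,u,\neg u,\neg u)$. A pair test between the input $x$ and one copy of $\neg u$ forces $u=x$. Return the remaining three fluents. □

**Lemma 7.** Suppose some $R\in\Gamma$ is not an exchange gate. Given a Boolean circuit $C(x,y,w)$ with $x,y\in\{0,1\}^k$, one can construct in polynomial time a list of steps on $k$ data fluents and $O(|C|+k)$ scratch fluents. The list takes data $x$ to exactly those $y$ for which $\exists w\,C(x,y,w)$ holds, and it leaves all scratch fluents false.

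*Proof.* We first show that $R$ is neither affine nor closed under majority. It contains $(0,0)$. For each unit vector $e_i$, choose a pair $(e_i,e_{\sigma(i)})\in R$.

If $R$ is affine, it is closed under sums modulo two. Conservation for the sum of two chosen pairs shows that $\sigma$ is injective. For $(x,y)\in R$ we then have $(0,y+\sigma(x))\in R$, so $y=\sigma(x)$.

If $R$ is closed under majority, it is closed under intersection, because it contains $(0,0)$. Intersecting two chosen pairs shows that $\sigma$ is injective. Intersecting $(x,y)$ with a chosen pair shows that $x_i=1$ implies $y_{\sigma(i)}=1$. Again $y=\sigma(x)$.

In both cases $R$ would be a wiring, which is impossible.

Schaefer (1978) proved that a Boolean constraint language with constants that is not Horn, dual Horn, affine or closed under majority defines every Boolean relation by conjunction and existential quantification. Disequality is neither Horn nor dual Horn. So $R$, disequality and the constants define every relation. Replacing each gate of $C$ by such a definition gives a system of $O(|C|+k)$ constraints.

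Create the variables other than $x$ by choices, and use Lemma 6 to make enough copies of all variables. Enforce constants by tests and disequalities by pair tests. To enforce $R(v,v')$, apply $R$ to copies of $v$ and pair-test the results against negated copies of $v'$. Finally, copy $y$ into the data fluents and assign false to all scratch fluents. □

**Lemma 8.** An instance with an empty initial list can be translated in polynomial time into a plain instance that is solvable exactly when the original is. Plans can also be translated in polynomial time, so that a plan is a solution exactly when its translation is.

*Proof.* Add a fluent *done*, which is the new goal. Add known counter fluents that record either *idle* or a position in a body. The original sensing actions require *idle*. An action that requires *idle* and the original goal sets *done*.

A non-sensing action is started from *idle*, under its original precondition. Each of its steps other than a test becomes an action that performs the step and advances the counter. After the last step the counter returns to *idle*.

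A test of $l$ becomes three actions, available at that position. One senses the fluent of $l$. One requires $l$ and advances the counter. One requires $\neg l$ and sets *done*.

Translate a plan by expanding its bodies, sensing at every test, and setting *done* at every leaf. The branches on which a test fails succeed at once. The other branches carry the original beliefs. This proves the claim about plans.

Conversely, suppose a new plan succeeds from a belief $\beta$ in which *done* is false. We show by induction on the plan that some original plan succeeds from the image of $\beta$ under the remaining steps of the current body. If the new plan senses at a test of $l$, follow the branch $l$, which has the same image. If it passes the test, then $l$ is known and the test changes nothing. If it sets *done* there, the image is empty. The other cases mirror the original steps, actions and goal directly. □

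### Proof of Theorem 1(2)

A plan fails exactly when some sequence of states follows one of its branches and then violates a precondition or the goal. Thus VERIFY is in coNP and SHORT PLAN is in $\Sigma_2^P$. A fixpoint computation over all beliefs puts PLAN in 2EXPTIME.

Let $\psi(u,w)$ be a formula. Take data fluents $u$ and $g$, the goal $g$, and actions that assign each $u_i$. By Lemma 7, there is an action that keeps $u$ and sets $g$ to $\psi(u,w)$ for an arbitrary $w$. If $\exists u\forall w\,\psi$ holds, there is a solution of size at most $|u|+1$. Otherwise there is no solution. This proves $\Sigma_2^P$-hardness. With $u$ empty, verifying the one-action plan is coNP-hard.

Rintanen (2004) proved 2EXPTIME-hardness of the existence of an acyclic conditional plan in the following setting. There are propositional initial, goal and precondition formulas, nondeterministic conditional effects, and a set of observable variables. Given such a problem, take one data fluent for each variable, each precondition and the goal. By Lemma 7, each operator becomes an action that performs its transition and recomputes the fluents for the formulas. A compulsory first action, usable once, generates the initial states. Add a sensing action for each observable variable. The beliefs correspond exactly, so PLAN is 2EXPTIME-hard.

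By Lemma 8, all three reductions can be made to produce plain instances.

For the memory bound, choose $k$ data fluents freely. For each $v\in\{0,1\}^k$, Lemma 7 gives a list of steps that removes just $v$ from the belief. All these lists can share the same $O(k)$ scratch fluents. So $2^{2^k}$ beliefs are reachable on $n=O(k)$ fluents. Any two are distinguished by testing the literals of one state. A filter must therefore give them different memory contents, which takes $2^{\Omega(n)}$ bits. □

### Proof of Theorem 3

The argument follows the use of monotone circuits by Bessiere et al. (2009). We rely on the theorem of Cavalar et al. (2025) that monotone circuits deciding whether a bipartite graph with $n+n$ vertices has a perfect matching have size $2^{n^{\Omega(1)}}$.

For $E\subseteq\{1,\dots,n\}^2$, let $p_E$ be the following plan. For each pair $(i,j)$ in a fixed order, it does four things:

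1. apply drift to $(l_i,z)$;
2. if $(i,j)\notin E$, sense $z$;
3. apply drift to $(z,r_j)$;
4. sense $z$.

It then senses $l_1,\dots,l_n$. It stops as soon as a sensed fluent is true.

Under both semantics, $\phi$ holds at each such stop. On the *main branch* every sensed fluent is false, and $\phi$ is false at its end. This branch is possible in $\mathcal W_n$ exactly when $E$ has a perfect matching. By hypothesis, the 0-approximation therefore reaches an inconsistent set of literals on the main branch exactly when $E$ has none.

For an observed literal $l$, the approximation replaces its set $\delta$ of literals by $Cl(\delta\cup\{l\})$. For a non-sensing action $a$, it replaces $\delta$ by
$$Cl\big(e(a,\delta)\cup(\delta\setminus\neg pc(a,\delta))\big).$$
Here $e(a,\delta)$ is the closure of the effects whose conditions lie in $\delta$. The set $pc(a,\delta)$ of possible changes is built by an iteration that requires literals only to be *absent* from $\delta$ or from $e(a,\delta)$ (Tu et al. 2007, Section 2.4).

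Hence membership in $e(a,\delta)$, non-membership in $pc(a,\delta)$, and closure are all monotone in $\delta$. Each iteration stabilizes within as many rounds as there are literals. Unrolling gives a monotone circuit of size polynomial in that of $\mathcal D$ for each update.

Use the variable "$(i,j)\notin E$" as the signal that adds $\neg z$ in step 2. Compose the circuits along the main branch, and output whether two complementary literals ever occur together. This is a monotone circuit, in the variables for missing edges, for the absence of a perfect matching. Exchanging its AND and OR gates gives a monotone circuit for perfect matching. Its size is polynomial in $n$ and the size of $\mathcal D$, and the theorem follows. □
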